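# A randomised derivative-free method for nonlinear systems of equations with a hidden descent field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free conjugate gradient method of Fang and Ni is known to solve $F(x)=0$ when $F$ or $-F$ is itself a descent field for $\|F\|$. We add to it a randomised nonmonotone search that stores $O(n)$ numbers and needs no problem constants. For continuous $F$ with a bounded level set, the limit points are then almost surely global minimisers of $\|F\|$. For Lipschitz $F$, we bound the expected number of evaluations whenever $\|F\|$ has some uniform descent field, unknown to the method, whose divergence is bounded above. In particular, suppose that on a bounded level set the Jacobian satisfies $\|J\|\le L$ and $\|J^{-1}\|\le1/\mu$, and that $\det J$ has one sign and varies by at most a factor $D$. Then the residual is reduced to $\varepsilon$ in $O(n(L/\mu)^2D\log(\|F(x_0)\|/\varepsilon))$ expected evaluations, up to logarithmic factors. Neither monotonicity nor continuity of $J$ is required. The order in $n$ is optimal up to logarithms. On the general class with a descent field, every deterministic derivative-free method needs exponentially many evaluations.

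2010 *Mathematics subject classification*: primary 90C56; secondary 65H10, 90C30.

*Keywords and phrases*: nonlinear systems of equations, derivative-free method, nonmonotone line search, evaluation complexity.

## 1. Introduction

Let $n\ge2$, and let $F:\mathbb R^n\to\mathbb R^n$ be a continuous map of which only values can be computed. We wish to solve
$$F(x)=0. \tag{1.1}$$
Write $\varphi=\|F\|$ and $r_0=\varphi(x_0)>0$, where $x_0$ is the starting point. The Jacobian is denoted by $J$ wherever it exists.

Residual methods such as DF-SANE [13] suit large problems because they store only a few vectors. Fang and Ni [8] proposed a conjugate gradient method of this kind, DF-RMIL. Their main result [8, Theorem 3.5] assumes that $F$ is continuously differentiable, and Lipschitz near a bounded level set. It states that either the residuals have lower limit zero, or every limit point $x^*$ satisfies
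$$F(x^*)^TJ(x^*)F(x^*)=0. \tag{1.2}$$
This gives a solution when $J$ is definite. It gives no rate, and (1.2) holds at every point for a rotation of the plane through a right angle.

For related methods, Grapiglia and Chorobura [10] bounded the cost of satisfying (1.2) approximately when $J$ is Lipschitz. Grippo and Sciandrone [11] stabilised residual methods by searches along the coordinate directions.

For general systems with nonsingular Jacobian, the best global bounds that we know are those for damped Newton and Gauss–Newton methods [15, 16, 18]. If $\|J^{-1}\|\le1/\mu$ and $J$ is $M$-Lipschitz, their global phase takes $O(Mr_0/\mu^2)$ Jacobians, or $O(nMr_0/\mu^2)$ evaluations with finite differences. Yudin and Gasnikov [18] proved that this number of Jacobians is optimal for Gauss–Newton-type methods, on a class that includes underdetermined systems. All these bounds grow with $M$, and none applies under the hypotheses of [8] alone. For merely Lipschitz functions one can find Goldstein stationary points from function values [12], but such points need not have small residual.

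Condition (1.2) describes the points at which one particular vector field, $\pm F$, fails to decrease $\varphi$. We show that *any* descent field will do, even though the method cannot evaluate it. The cost depends on an upper bound for the divergence of the field, and not on the smoothness of $F$. This is Theorem 3.5 below.

The main application, Corollary 3.6, concerns locally Lipschitz $F$ for which $\{\varphi\le2r_0\}$ is bounded. Suppose that almost everywhere on this set $\|J\|\le L$, $\|J^{-1}\|\le1/\mu$, and $\det J$ has one sign and varies by at most a factor $D$. With $\kappa=L/\mu$, the expected number of evaluations needed to reach $\varphi\le\varepsilon<r_0$ is
$$O\Big(n\kappa^2D\,\ln^5\!\big(n\kappa D(L+L^{-1})\big)\,\big\lceil\log_2(r_0/\varepsilon)\big\rceil\Big). \tag{1.3}$$
The constant $M$ has disappeared. We know of no earlier polynomial bound stated for this class, even for volume-preserving maps. The factor $D$ is a real restriction, since in general it can be as large as $\kappa^n$.

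Our tools come from sampling. The search imitates the proximal sampler of Lee, Shen and Tian [14]; see also [5]. Gopi, Lee and Liu [9] showed how Gaussian concentration allows this sampler to be implemented from values of a Lipschitz function. The closest earlier idea is due to Zhang, Liang and Charikar [19], who used a vector field and its divergence to bound a restricted Cheeger constant, and hence the hitting time of a Langevin method. Abbasi-Yadkori *et al.* [1] studied sampling from smooth measure-preserving images of convex sets. The field $\operatorname{adj}(J)F$ goes back to Branin [4]. Our contribution is a hitting estimate that uses only values and is nearly linear in the dimension, and its application to (1.1) through the Piola identity.

Section 2 describes the method, Section 3 contains the analysis, and Section 4 gives two lower bounds. Vector norms are Euclidean and matrix norms are spectral.

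## 2. Algorithm

Recall that DF-RMIL generates points $w_i$, starting from $w_0=x_0$, along the directions
$$d_0=-F_0,\qquad d_i=-F_i+\frac{F_i^T(F_i-F_{i-1})}{\|d_{i-1}\|^2}\,d_{i-1},\qquad F_i=F(w_i).$$
We take $d_i=-F_i$ if $d_{i-1}=0$. With $f=\frac12\varphi^2$, it backtracks on $\alpha$ until one of the two signs gives
$$f(w_i\pm\alpha d_i)\le C_i+\eta_i-\gamma\alpha^2f(w_i).$$
Here $C_i$ is a reference value and $\eta_i>0$ is a tolerance; see [8, Algorithm 2.1].

The new search also compares a trial value with a reference value plus a tolerance, but all three are random. Each occurrence of $\xi$ below is a fresh standard Gaussian vector in $\mathbb R^n$.

**Procedure 2.1** ($\mathrm{WALK}(x;N,b,L)$, for an integer $N\ge2$ and numbers $b\ge2$, $L>0$).

*Step 0. Initialisation.* Put $r=\varphi(x)$, $\psi=\min\{\varphi,2r\}$ and
$$\sigma=\frac{r}{16\,b\ln N},\qquad \omega=\frac1{8\sqrt{\ln N}},\qquad s=\frac{\omega\sigma}{L}. \tag{2.1}$$
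Set $z_0=x+s\xi$ and evaluate $F(z_0)$. Perform Steps 1 and 2 for $i=0,\dots,N-1$.

*Step 1. Reference value.* Set $y=z_i+s\xi$ and $C=\psi(y+s\xi)$.

*Step 2. Nonmonotone search.* Draw $z=y+s\xi$ and an independent exponential variable $\eta$ with mean $\sigma$. If
$$\psi(z)\le C-\sigma+\eta, \tag{2.2}$$
set $z_{i+1}=z$. Otherwise repeat Step 2.

The procedure is interrupted when it has used $256N$ evaluations, or when it evaluates a point with $\varphi\le r/2$. In the second case we say that it *succeeds*.

The parameters are found by enumeration. For an integer $t\ge1$, let
$$\mathcal T_t=\{(m,j,l)\in\mathbb Z^3:\ 1\le j\le m,\ \ 2^m(1+|l|)^2\le2^t\},\qquad B_t=256\sum_{(m,j,l)\in\mathcal T_t}2^m.$$
Summing first over $j$ and $m$ gives
$$B_t\le 512\,t\,2^t\sum_{l\in\mathbb Z}(1+|l|)^{-2}=O(t2^t). \tag{2.3}$$

**Algorithm 2.2** (Safeguarded DF-RMIL).

*Step 0. Initialisation.* Start DF-RMIL at $x_0$. Set $k=0$ and $t=1$.

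*Step 1. Conjugate gradient steps.* Continue DF-RMIL for $B_t$ further evaluations. If it evaluates a point with $\varphi\le\varphi(x_k)/2$, go to Step 3.

*Step 2. Safeguard.* Run $\mathrm{WALK}(x_k;2^m,2^j,2^l)$ for the triples $(m,j,l)\in\mathcal T_t$, beginning with $(1,1,0)$, until one run succeeds or the triples are exhausted.

*Step 3. Update.* Let $x_{k+1}$ be a point of least residual among all points evaluated so far. If $\varphi(x_{k+1})\le\varphi(x_k)/2$, set $t=1$; otherwise increase $t$ by one. Increase $k$ by one and go to Step 1.

The algorithm stops as soon as it evaluates a zero of $F$. In that case we continue the sequence $\{x_k\}$ by repeating this zero.

**Remark 2.3.** The algorithm stores $O(n)$ numbers. Step 2 never uses more evaluations than the preceding Step 1, so any residual that DF-RMIL reaches is reached here with at most twice as many evaluations. This is the only role of Step 1. The new guarantees come from Step 2.

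Let $G$ be the density of $s\xi$, and define
$$p=e^{-\psi/\sigma},\qquad q=p*G,\qquad Q_y(dz)=\frac{p(z)G(z-y)}{q(y)}\,dz .$$
The next lemma shows that the search (2.2) is cheap and that it nearly samples from $Q_y$. We use Gaussian concentration [3, Theorems 5.5 and 5.6]: if $g$ is $1$-Lipschitz and $Z=g(\xi)-\mathbb Eg(\xi)$, then $\mathbb Ee^{\tau Z}\le e^{\tau^2/2}$ for real $\tau$, and $\mathbb P(\pm Z>\tau)\le e^{-\tau^2/2}$ for $\tau>0$.

**Lemma 2.4.** *Suppose that $\psi$ is $L$-Lipschitz on $\mathbb R^n$, and ignore interruptions. For every $y$ the following hold.*

*(i) For every measurable $g\ge0$, we have $\int g\,dQ_y\le e^{\omega^2}\big(\mathbb E\,g(y+s\xi)^2\big)^{1/2}$.*

*(ii) The law of the accepted point is within total variation distance $2N^{-4}$ of $Q_y$.*

*(iii) Except for values of $C$ of total probability at most $2N^{-8}$, the expected number of evaluations in Steps 1 and 2 of Procedure 2.1, given $C$, is at most $16$.*

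*Proof.* Let $\bar\psi=\mathbb E\psi(y+s\xi)$. The density of $Q_y$ relative to the law of $y+s\xi$ is $e^{-(\psi-\bar\psi)/\sigma}$ divided by its mean. That mean is at least one by Jensen's inequality. Since $Ls/\sigma=\omega$, concentration shows that the density has second moment at most $e^{2\omega^2}$. The Cauchy–Schwarz inequality gives (i).

Each of the events $\pm(\psi(y+s\xi)-\bar\psi)>\sigma/2$ has probability at most $e^{-1/(8\omega^2)}=N^{-8}$. Hence $|C-\bar\psi|\le\sigma/2$ with probability at least $1-2N^{-8}$. Fix such a $C$.

A trial is accepted if $\psi(z)\le\bar\psi+\sigma/2$ and $\eta\ge2\sigma$. This has probability at least $e^{-2}/2>1/15$, which proves (iii).

The accepted point has density proportional to $G(z-y)\min\{1,e^{(C-\sigma-\psi(z))/\sigma}\}$. Dropping the minimum with $1$ gives $Q_y$ and can only increase the normalising constant. Thus the density of the accepted point is at least that of $Q_y$ on $\{\psi\ge C-\sigma\}$. By (i), the distance between the two laws is at most
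$$Q_y(\psi<C-\sigma)\le Q_y(\psi<\bar\psi-\sigma/2)\le e^{\omega^2}N^{-4}.$$
Adding $2N^{-8}$ for the other values of $C$ proves (ii). □

## 3. Convergence analysis

Fix an accuracy $0<\varepsilon<r_0$, and put
$$\Omega=\{\varphi\le2r_0\},\qquad U=\{\varepsilon/4<\varphi<2r_0\}.$$
The complexity bound rests on the following hypothesis.

**Assumption 3.1.**

(1) The map $F$ is locally Lipschitz, $\Omega$ is bounded, and $\|\nabla\varphi\|\le L$ almost everywhere in $\Omega$.

(2) There are constants $K\ge1$ and $b\ge n$, and a measurable vector field $V$ on $U$, such that $a=\nabla\varphi^TV$ satisfies
$$a\ge1,\qquad L^2\|V\|^2\le Ka\qquad\text{almost everywhere in }U, \tag{3.1}$$
and $\operatorname{div}V\le ba/\varphi$ in the weak sense. That is,
$$-\int V^T\nabla u\le b\int\frac{a}{\varphi}\,u \tag{3.2}$$
for all Lipschitz $u\ge0$ with compact support in $U$.

Part (1) follows from the hypotheses of [8] when the level set there is taken large enough to contain $\Omega$. Part (2) replaces strict monotonicity, as Corollary 3.6 will show. Since $a\le L\|V\|\le\sqrt{Ka}$, we have $a\le K$, and $V$ is bounded.

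In Lemmas 3.2–3.4, Assumption 3.1 holds and we consider $\mathrm{WALK}(x;N,b,L)$ with $\varepsilon<r=\varphi(x)\le r_0$. The function $\psi$ is locally Lipschitz with $\|\nabla\psi\|\le L$ almost everywhere, so it is $L$-Lipschitz on $\mathbb R^n$. Note also that $\omega\le1/4$.

Let $P$ be the Markov kernel that moves from $z$ to $y=z+s\xi$ and then samples from $Q_y$. Consider the measure
$$\Pi(dz,dy)=p(z)G(y-z)\,dz\,dy=q(y)\,Q_y(dz)\,dy.$$
The two expressions show that $P$ is reversible for $p(z)\,dz$, and that for $v\in L^2(p)$,
$$\langle v,Pv\rangle_p=\int h^2q,\qquad\text{where } h(y)=\int v\,dQ_y. \tag{3.3}$$
In particular, $P$ is self-adjoint and positive semidefinite on $L^2(p)$. Put
$$A=\{r/2<\varphi<3r/2\}.$$

**Lemma 3.2.** *If $v\in L^2(p)$ vanishes outside $A$, then*
$$\langle v,Pv\rangle_p\le(1-\lambda)\|v\|_p^2,\qquad \lambda=\frac{\omega^2}{40K}.$$

*Proof.* Normalise so that $\|v\|_p=1$, and let $h$ be as in (3.3). Set
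$$\delta=1-\langle v,Pv\rangle_p=\int(v(z)-h(y))^2\,d\Pi .$$
Suppose, for a contradiction, that $\delta<\lambda$.

We first bound $\nabla h$. The weight $p$ lies between two positive constants, so $h=((vp)*G)/q$ is smooth and bounded, with bounded gradient. Differentiation gives
$$\nabla h(y)=s^{-2}\int(v(z)-h(y))(z-y)\,Q_y(dz).$$
For a unit vector $e$, Lemma 2.4(i) gives $\int(e^T(z-y))^2\,Q_y(dz)\le\sqrt3\,e^{\omega^2}s^2\le2s^2$. The Cauchy–Schwarz inequality therefore yields $\|\nabla h(y)\|^2\le2s^{-2}\int(v-h(y))^2\,dQ_y$. Integrating against $q$, we obtain
$$\int\|\nabla h\|^2q\le\frac{2\delta}{s^2}. \tag{3.4}$$

Next we use the field $V$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[r/2,3r/2]$, vanishes outside $[r/4,7r/4]$, and satisfies $|\chi'|\le8/r$. The set $S=\{r/4\le\varphi\le7r/4\}$ is a compact subset of $U$, and $\psi=\varphi$ near $S$. Let $H=h^2*G$. Taking $u=\chi(\varphi)\,p\,H$ in (3.2) gives
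$$\int_S aH\Big(\frac{\chi(\varphi)}{\sigma}-\chi'(\varphi)-\frac{b\chi(\varphi)}{\varphi}\Big)p\le\int_S\chi(\varphi)\,V^T\nabla H\;p. \tag{3.5}$$
By (2.1), both $b/\varphi$ and $|\chi'(\varphi)|$ are at most $1/(2\sigma)$ on $S$. The bracket in (3.5) is therefore at least $1/(2\sigma)$ on $A$, and at least $-1/(2\sigma)$ on $S\setminus A$. Define
$$I=\int_{z\in A}a(z)h(y)^2\,d\Pi,\qquad I'=\int_{z\in S\setminus A}a(z)h(y)^2\,d\Pi .$$
Since $\nabla H=(2h\nabla h)*G$, it follows from (3.5), (3.1) and (3.4) that
$$\frac{I-I'}{2\sigma}\le2\int_{z\in S}\|V(z)\|\,|h(y)|\,\|\nabla h(y)\|\,d\Pi\le\frac{2}{Ls}\sqrt{2K\delta\,(I+I')}. \tag{3.6}$$

Because $v$ vanishes outside $A$, we have $\int_{z\notin A}h(y)^2\,d\Pi\le\delta$. Also $\int h(y)^2\,d\Pi=1-\delta$ and $1\le a\le K$. Hence $I\ge1-2\delta$ and $I'\le K\delta$, where $\delta\le K\delta<1/640$. In particular $I>I'$, and squaring (3.6) gives
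$$1-\frac5{640}\le I-3I'\le\frac{(I-I')^2}{I+I'}\le\frac{32K\delta}{\omega^2}<\frac45 .$$
This is a contradiction. □

Lemma 3.2 says that the chain cannot remain in $A$ for long. The next lemma shows that it leaves $A$ downwards.

**Lemma 3.3.** *Let $Z_0=x+s\xi,\ Z_1,\dots,Z_N$ be a Markov chain with kernel $P$. If*
$$N\ge2^{15}Kb\ln^2N, \tag{3.7}$$
*then $\min_i\varphi(Z_i)\le r/2$ with probability at least $1-12/N$.*

*Proof.* Let $E$ be the ball with centre $x$ and radius $sN^3$. If $\varphi(Z_i)>r/2$ for all $i$, then one of three events occurs:

- (a) some $Z_i$ lies outside $E$;
- (b) some $Z_i$ lies in $E\cap\{\varphi\ge3r/2\}$;
- (c) every $Z_i$ lies in $A\cap E$.

By Lemma 2.4(i), each step has expected length at most $3s\sqrt n$, and so has $Z_0-x$. Since $n\le b\le N$, Markov's inequality bounds the probability of (a) by $3(N+1)\sqrt n/N^3\le6/N$.

From $\psi(z)\le r+L\|z-x\|$ we see that the density of $Z_0$ is at most $Wp$, where
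$$W=(2\pi s^2)^{-n/2}e^{r/\sigma+\omega^2/2}.$$
By reversibility, the same bound holds for every $Z_i$. Enclosing $E$ in a cube gives $W\operatorname{vol}(E)\le2e^{r/\sigma}N^{3n}$. Also $e^{r/(2\sigma)}=N^{8b}$ by (2.1). The probability of (b) is thus at most
$$(N+1)\,W\operatorname{vol}(E)\,e^{-3r/(2\sigma)}\le4N^{1+3n-8b}\le4/N .$$

By Lemma 3.2 and positivity, the operator $P_A=1_AP1_A$ has norm at most $1-\lambda$ on $L^2(p)$. The probability of (c) is therefore at most
$$W\langle1_{A\cap E},P_A^N1_{A\cap E}\rangle_p\le We^{-\lambda N}\operatorname{vol}(E)\,e^{-r/(2\sigma)}\le2N^{11b}e^{-\lambda N}.$$
Here $\lambda=1/(2560K\ln N)$, so (3.7) gives $\lambda N\ge12b\ln N$. The last bound is then at most $2/N$. □

**Lemma 3.4.** *If (3.7) holds, then $\mathrm{WALK}(x;N,b,L)$ succeeds with probability at least $3/4$.*

*Proof.* First ignore interruptions. By Lemma 2.4(ii), the points $z_0,\dots,z_N$ can be coupled with the chain of Lemma 3.3 so that they agree with probability at least $1-2N^{-3}$.

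By Lemma 2.4(iii), an exceptional reference value occurs with probability at most $2N^{-7}$. The steps with nonexceptional reference values use at most $16N$ evaluations in expectation. Hence more than $256N$ evaluations are needed with probability at most $2N^{-7}+1/16$.

The probability of failure is at most $12/N+2N^{-3}+2N^{-7}+1/16$. This is less than $1/4$, because (3.7) forces $N>10^4$. □

**Theorem 3.5.** *Let $\{x_k\}$ be generated by Algorithm 2.2.*

*(i) Suppose that $F$ is continuous and $\{\varphi\le r_0\}$ is bounded. Then, almost surely, $\varphi(x_k)\to\min\varphi$ and every limit point $x^*$ is a global minimiser of $\varphi$. Thus $x^*$ solves (1.1) whenever a solution exists. If $F$ is differentiable, then $J(x^*)^TF(x^*)=0$ in any case, which implies (1.2).*

*(ii) Suppose that Assumption 3.1 holds. Then the expected number of evaluations of $F$ made before the algorithm has an iterate with $\varphi(x_k)\le\varepsilon$ is at most*
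$$c\,Kb\,\big(\ln(Kb)+|\ln L|\big)^5\,\big\lceil\log_2(r_0/\varepsilon)\big\rceil,$$
*where $c$ is an absolute constant.*

*Proof.* (i) This is the standard argument for random search [17]. The minimum $\varphi^*$ is attained, and $\varphi(x_k)$ is nonincreasing. Fix $\tau>0$ and a ball on which $\varphi<\varphi^*+\tau$.

While $\varphi(x_k)\ge\varphi^*+\tau$, Step 1 can halve the residual only a bounded number of times. In every other iteration, the first run in Step 2 evaluates $x_k+s\xi$. Here $x_k$ lies in a fixed bounded set, and $s$ is a fixed multiple of $\varphi(x_k)\in[\tau,r_0]$. So this point falls in the ball with conditional probability bounded away from zero. Almost surely, therefore, $\varphi(x_k)<\varphi^*+\tau$ for large $k$. Letting $\tau\to0$ along a sequence proves the convergence. The other assertions follow by continuity and first-order optimality for $\frac12\varphi^2$.

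(ii) Choose integers $j$ and $l$ with $b\le2^j<2b$ and $L\le2^l<2L$. Assumption 3.1 remains true with $(4K,2^j,2^l)$ in place of $(K,b,L)$. Let $N=2^m\ge2$ be the least power of two that satisfies (3.7) for these constants. Then $1\le j\le m$ and $N=O(Kb\ln^2(Kb))$.

Let $t^*$ be the least $t$ with $(m,j,l)\in\mathcal T_t$. With $\mathcal L=\ln(Kb)+|\ln L|$, we have
$$2^{t^*}=O(Kb\mathcal L^4),\qquad t^*=O(\mathcal L).$$
By Lemma 3.4, an iteration with $t\ge t^*$ and $\varphi(x_k)>\varepsilon$ halves the residual with conditional probability at least $3/4$.

Divide the iterations made before $\varphi(x_k)\le\varepsilon$ into phases, each beginning when $t=1$. There are at most $\lceil\log_2(r_0/\varepsilon)\rceil$ phases. By (2.3), the conditional expected cost of each is at most
$$\sum_{t\le t^*}2B_t+\sum_{i\ge1}4^{-i}\,2B_{t^*+i}=O(t^*2^{t^*})=O(Kb\mathcal L^5).$$
Summing over the phases completes the proof. □

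If $K$, $b$ and $L$ are known, one can simply repeat Procedure 2.1 with the parameters of Lemma 3.4. The expected cost is then $O(Kb\ln^2(Kb)\lceil\log_2(r_0/\varepsilon)\rceil)$.

We now exhibit descent fields.

**Corollary 3.6.** *Let $F$ be locally Lipschitz, let $\Omega$ be bounded, and suppose that $\|J\|\le L$ almost everywhere in $\Omega$. For $\mu>0$, put $\kappa=L/\mu$. In each of the following cases, Assumption 3.1 holds for every $0<\varepsilon<r_0$, so Theorem 3.5(ii) applies.*

*(a) Almost everywhere in $\Omega$, we have $\|J^{-1}\|\le1/\mu$ and $\pm\det J=we^{\theta}$, where the sign is fixed, $1\le w\le D$, and $\theta$ is $\Lambda$-Lipschitz. Then one may take*
$$K=\kappa^2D,\qquad b=n+2\Lambda r_0/\mu.$$
*For constant $\theta$ this gives (1.3).*

*(b) Almost everywhere in $\Omega$, we have $\pm F^TJF\ge\mu\|F\|^2$ with a fixed sign. Then one may take $K=\kappa^2$ and $b=n\kappa$.*

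*(c) The map $F$ is continuously differentiable, and $J^TF\ne0$ at all points of $\Omega$ where $F\ne0$. Here $K$ and $b$ may depend on $\varepsilon$.*

*Proof.* Part (1) of the assumption is clear. Almost everywhere in $U$ we have $\nabla\varphi=J^TF/\varphi$.

(a) For smooth $F$, the columns of the adjugate matrix $\operatorname{adj}J$ are divergence-free. This is the Piola identity [7, Section 8.1.4]. Together with $J\operatorname{adj}J=(\det J)I$ and $\operatorname{div}(y/\|y\|)=(n-1)/\|y\|$, it gives
$$\operatorname{div}\Big(\operatorname{adj}(J)\frac F\varphi\Big)=\frac{(n-1)\det J}{\varphi}\qquad\text{where }F\neq0. \tag{3.8}$$
For locally Lipschitz $F$, identity (3.8) holds weakly in $U$. Indeed, on the support of a test function, the mollifications of $F$ converge uniformly and so stay away from zero, while their Jacobians converge boundedly almost everywhere.

Take
$$V=\pm e^{-\theta}\operatorname{adj}(J)\frac F\varphi=w\,J^{-1}\frac F\varphi .$$
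Then $a=w\ge1$ and $L^2\|V\|^2\le\kappa^2w^2\le\kappa^2Da$. Testing (3.8) against $e^{-\theta}u$ shows that, weakly,
$$\operatorname{div}V=\frac{(n-1)a}{\varphi}-\nabla\theta^TV\le\Big(n+\frac{2\Lambda r_0}{\mu}\Big)\frac a\varphi .$$

(b) Put $e=F/\varphi$ and $V=\pm e/\mu$. Then $a=\pm e^TJe/\mu\ge1$ and $L^2\|V\|^2=\kappa^2$. Moreover,
$$\operatorname{div}V=\pm\frac{\operatorname{tr}J-e^TJe}{\mu\varphi}\le\frac{(n-1)\kappa}{\varphi}\le\frac{n\kappa a}{\varphi}.$$

(c) The field $2\nabla\varphi/\|\nabla\varphi\|^2$ is continuous on the compact set $\{\varepsilon/4\le\varphi\le2r_0\}$. A sufficiently close smooth approximation $V$ has $a\ge1$ there, and both $V$ and $\operatorname{div}V$ are bounded on this set. □

**Remark 3.7.** Case (b) contains the case of a definite Jacobian, and case (c) contains every continuously differentiable system for which (1.2) holds in $\Omega$ only at solutions.

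Case (a) requires neither monotonicity nor injectivity. It holds with $D=1$ and constant $\theta$ for every composition of invertible affine maps and Lipschitz shears. For example, let $R$ be orthogonal and
$$F(x)=R\big(x+M^{-1}\sin(Me_1^Tx)\,e_2\big)-y_0 .$$
Then $L=2$, $\mu=1/2$ and $D=1$ are admissible, while the best Lipschitz constant of $J$ is $M$. The bounds of [15, 16, 18] tend to infinity with $M$, whereas (1.3) does not involve $M$.

## 4. Lower bounds

We finish by showing that the factor $n$ in (1.3) cannot be removed, and that Theorem 3.5(ii) is impossible without randomisation. Methods start at $x_0=0$, and an output point is counted as an evaluation. Part (i) below is a simple form of a known result; see Dereziński, Epperly and Meyer [6].

**Proposition 4.1.**

*(i) For every randomised method using values of $F$ and every $N\le n$, there is an affine system with $L=\mu=D=1$ on which the method halves the residual within $N$ evaluations with probability at most $4N/(3n)$.*

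*(ii) For every deterministic method using values of $F$, there is a Lipschitz system satisfying Assumption 3.1 for all $0<\varepsilon<r_0$, with $L=3$, $K=81$ and $b=n$, on which none of the first $\lfloor e^{n/8}\rfloor$ evaluations has residual below $r_0$. If the method uses only $\|F\|$, the system can be chosen with $\det J=1$ and $\|J\|,\|J^{-1}\|\le3$ almost everywhere.*

*Proof.* (i) Let $F(x)=Rx-e_1$, where $R$ is a uniformly distributed orthogonal matrix. By giving the method extra information, we may suppose that the $i$th evaluation reveals $Rv_i$. Here $v_1,v_2,\dots$ are adaptively chosen orthonormal vectors, and the $i$th query lies in the span of $v_1,\dots,v_i$.

Given the past, $Rv_i$ is uniform on the unit sphere orthogonal to the earlier images. So $Rv_1,\dots,Rv_N$ span a uniformly distributed subspace, and the projection of $e_1$ on it has expected squared norm $N/n$. A residual of at most $1/2$ forces this squared norm to be at least $3/4$. Markov's inequality bounds the probability of success by $4N/(3n)$ on average over $R$, and hence for some $R$.

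(ii) Answer each query $x$ with $\sqrt{1+\|x\|^2}\,e_1$. Let $x^1=0,x^2,\dots,x^N$ be the resulting queries, where $N=\lfloor e^{n/8}\rfloor$.

For a fixed unit vector $e$ and a uniformly random unit vector $v$, the probability that $|v^Te|>1/\sqrt2$ is at most $2e^{-n/4}$ [2, Lemma 2.2]. Since $N(N-1)e^{-n/4}<1$, some unit vector $v$ satisfies
$$|v^T(x^i-x^j)|\le\|x^i-x^j\|/\sqrt2\qquad\text{for all }i,j.$$
Let $T$ be the orthogonal projection onto $v^\perp$, and put $t_i=v^Tx^i$. Then $|t_i-t_j|\le\|Tx^i-Tx^j\|$. Consequently
$$g(Tx^i)=\sqrt{1+t_i^2}-t_i$$
defines a $2$-Lipschitz function on a finite subset of $v^\perp$. Extend it to $v^\perp$ with the same constant, and put $\Phi(x)=x+g(Tx)v$.

The map $\Phi$ is a shear. Its Jacobian determinant is one almost everywhere, and both $\Phi$ and $\Phi^{-1}$ are $3$-Lipschitz. By Corollary 3.6(a), it satisfies Assumption 3.1 with the stated constants. Moreover,
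$$\|\Phi(x^i)\|^2=\|Tx^i\|^2+1+t_i^2=1+\|x^i\|^2\ge1=\|\Phi(0)\|^2 .$$
Assumption 3.1 restricts a locally Lipschitz map only through its norm. So $F=\|\Phi\|e_1$ also satisfies it, and this $F$ agrees with all the answers. For a method that uses only $\|F\|$, take $F=\Phi$. □

We have not proved that the dependence on $\kappa$ and $D$ in (1.3) is optimal. The constants in Procedure 2.1 were chosen for the proofs, and the method has not been tested numerically.
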